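# Sublinear Regret in Partially Observable Contextual Bandits: A Characterization and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bhatt, Koppel and Ganesh studied contextual bandits whose context follows an unknown linear Gaussian system and is seen only in part. Against an oracle that sees the context, they obtained sublinear regret under a hypothesis on the filtering error. We determine when sublinear regret is possible for every stable or marginally stable system, with no hypothesis on filtering or observability.
(i) It is possible exactly when the arms satisfy a geometric condition that we call separation. Otherwise even a policy that knows the model has linear regret.
(ii) One algorithm, `MSF-Bandit`, has regret $\tilde O(T^{5/6})$ on every separated system. It knows neither the model nor the latent dimension, and runs in nearly linear time.
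(iii) The exponent $5/6$ is optimal, even for one fixed, known system with two arms. If a separated system is detectable, or its unit-modulus eigenvalues are roots of unity, the optimal regret is $\tilde\Theta(\sqrt T)$ and the same algorithm attains it.

## 1 Introduction

We ask when a learner can keep up with an oracle that sees a hidden, evolving context. In the motivating example of Zeng et al. [1], the arms are trading strategies and the context is the state of a market. Such states often contain trends and cycles that never mix, and the learner's signals may miss them altogether.

The model of [1] has a context $x_t\in\mathbb R^d$, an observation $y_t\in\mathbb R^k$, and $K$ arms with parameters $\mu_a\in\mathbb R^d$:
$$x_{t+1}=Dx_t+\epsilon_t,\qquad y_t=Ax_t+v_t,\qquad r_t=\langle x_t,\mu_{a_t}\rangle+\omega_t. \tag{1}$$
The variables $x_0,\epsilon_t,v_t,\omega_t$ are independent centered Gaussians with covariances $\Gamma_0,Q,\Sigma,\sigma^2$. In round $t\ge1$ the learner sees $y_t$, chooses $a_t$, and receives $r_t$. It knows only $k$ and $K$. We allow any $A$, so $A=0$ gives a restless bandit in which rewards are the only feedback. As in [1], regret is measured against the true context:
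$$z_t(a)=\langle x_t,\mu_a\rangle,\qquad \Delta_a(t)=\max_b z_t(b)-z_t(a),\qquad \mathcal R(T)=\sum_{t\le T}\Delta_{a_t}(t).$$

The bound of [1] is of order $\sqrt T+\sum_t\|x_t-\hat x_t\|$, up to logarithms, where $\hat x_t$ is the filtered context. When $Q,\Sigma\succ0$, this sum has expectation $\Omega(T)$ for every filter (Appendix C). The bound therefore leaves open which systems admit sublinear regret.

**Main Contributions:** We answer this question whenever the powers of $D$ are bounded. This class contains stable systems, random walks with stationary disturbances, stochastic cycles, and all stochastic matrices.

Project each $\mu_a$ onto the modes of $D$ with eigenvalues of modulus one. Call the system *separated* if every vertex of the convex hull of these projections comes from only one arm. The optimal expected regret is as follows.

| System | Every policy, even knowing the model | `MSF-Bandit`, model unknown |
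|---|---|---|
| Not separated | $\Omega(T)$ | $\tilde O(T)$ |
| Separated | $\Omega(T^{5/6})$ in the worst case | $\tilde O(T^{5/6})$ |
| Separated, and detectable or periodic | $\Omega(\sqrt T)$ | $\tilde O(\sqrt T)$ |

The upper bound in the middle row follows from a finite-time bound that is polynomial in the size of the system. It involves no mixing time, observability constant or gap between eigenvalues.

The difficulty is that one exploratory pull can cost $\sqrt T$, while an unplayed arm drifts and oscillates at unknown frequencies. Our multiscale Fourier algorithm finds the relevant frequencies from polylogarithmically many pulls. It then ensures that, in every block of $h$ rounds, all but polylogarithmically many rounds have regret $\tilde O(\sqrt h)$.

**Most Relevant Works:** For unknown dynamics and reward-only feedback, Gornet and Sinopoli [2] prove a regret bound that is linear in $T$. Gornet, Mo and Sinopoli [3] give lower bounds for known dynamics, which are linear in steady state. Trella et al. [4] obtain sublinear regret when the latent noise shrinks with $T$. Slivkins and Upfal [5] and Chen, Golrezaei and Bouneffouf [6] bound the steady-state regret of independent scalar Brownian and autoregressive arms. From them we take the principle that regret is governed by near ties between arms. Bardou and Thiran [7] relate sublinear regret to the spectrum of a *stationary* temporal kernel, whereas all our separated systems are nonstationary. To our knowledge, neither the characterization nor the exponent $5/6$ was known, even for a known model.

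**Other Related Literature:** Fourier methods are used for bandits with fixed periodic means in [8]; see also [9]. Finite hidden Markov contexts are treated in [10]. Stable dynamics driven by the actions, with an open-loop benchmark, are treated in [11, 12].

We borrow several tools:

- random dilation and voting, from sparse Fourier transforms [13];
- regression with abstention [14];
- regression of rewards on lagged observations [15];
- the small-ball method for dependent data [16];
- the margin condition of [17];
- a resolvent estimate of the kind studied in [18].

We prove the versions that we need.

## 2 MSF-Bandit Framework

The algorithm has one input, an integer $B\ge0$, which may be zero. It works in epochs $[n,2n)$ for $n=1,2,4,\dots$. In epoch $n$ it sets
$$L=L_n=B+100\log_2(2n),\qquad Z=L^4\sqrt n.$$
The epoch is *active* if $n\ge L^{10}$. Its *scales* are the powers of two $h\in[L^3,n/L^6]$. Scale $h$ cuts the epoch into $n/h$ consecutive *blocks* of length $h$. We have not optimized the powers of $L$.

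### 2.1 Known Transition Model

Within a block of length $h$, the mean reward of an arm is within $\tilde O(\sqrt h)$ of a combination of a few tapered sinusoids. We use these as features.

For each scale, fix a prime $N\in[2Lh,4Lh]$ and the frequency grid $\mathbb G=\{2\pi l/N:0\le l<N\}$. Define the taper
$$w_j=2h\,\mathbb P(\xi_1+\dots+\xi_L=j),\qquad 0\le j<N,$$
where the $\xi_l$ are independent and uniform on $\{0,\dots,2h-1\}$. It satisfies $0\le w_j\le1$ and $\sum_jw_j=2h$, and has at most $2Lh$ nonzero entries. Hence at least $h$ entries are $\ge1/(2L)$. Since $w$ is log-concave, there is a $j_0$ with $w_j\ge1/(2L)$ for $j_0\le j<j_0+h$.

Given a list $\Omega\subseteq\mathbb G$, the round $t$ at position $l\in\{0,\dots,h-1\}$ of its block has the feature row vector
$$\phi_t=\big(e^{\mathrm if(j_0+l)}/w_{j_0+l}\big)_{f\in\Omega}.$$
Each pair $(a,h)$ has a *predictor*, whose memory $\mathcal M$ is emptied at the start of each block. Let $V=Z^{-2}I+\sum_{\tau\in\mathcal M}\phi_\tau^*\phi_\tau$. The predictor *abstains* if $\phi_tV^{-1}\phi_t^*>1$. Otherwise it reports the interval
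$$\operatorname{Re}\Big(\phi_tV^{-1}\sum_{\tau\in\mathcal M}\phi_\tau^*r_\tau\Big)\pm L^{24}\sqrt h. \tag{2}$$
An empty list gives an interval centered at zero.

If $D$ were known, we would choose the list as follows. Let $\delta(f)$ be the circular distance from $f$ to the arguments of the eigenvalues of $D$, with $\arg0=0$, and put
$$\Omega_h^\star=\{f\in\mathbb G:\delta(f)<10/h\}.$$
When $d\le L$, this list has at most $d(20N/(2\pi h)+1)\le13L^2$ elements.

### 2.2 Unknown Transition Model

The lists for an active epoch $n$ are learned from *probes* made during $[n/2,n)$. Let $g=\lfloor n/(4L^3)\rfloor$, and take $L^3$ disjoint *segments* of length $2g$ in that interval. In the second half of each segment, place disjoint *windows*: one of length $N$ for each pair $(a,h)$, and one of length $L$ for each arm. They fit when $K\le L$, because their total length is at most $9n/L^4\le g$. We treat epochs with $K>L$ as inactive.

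**Frequency lists.** Suppose a window for $(a,h)$ starts at time $t$. Draw $u$ uniformly from $\{0,\dots,N-1\}$, and let $P=L^9$ and $j_l=ul\bmod N$. Play $a$ at the times $t+j_l$, $|l|\le P$, and compute
$$\hat\kappa_f=\sum_{|l|\le P}2^{-2P}\binom{2P}{P+l}\,w_{j_l}\,r_{t+j_l}\,e^{-\mathrm ifj_l},\qquad f\in\mathbb G. \tag{3}$$
The list $\Omega_{a,h}$ consists of those $f$ for which $|\hat\kappa_f|>L^{11}\sqrt h$ in more than half of the segments. If it has more than $13L^2$ elements, replace it by the empty list.

**Observations.** Play $a$ in the last round of each of its windows of length $L$. Regress these $L^3$ rewards on $Y_t=(y_t,\dots,y_{t-L+1})$ by least squares. Let $\hat\beta_a$ be a minimizer and $E_a^2$ the residual sum of squares. During epoch $n$ this gives the interval
$$\hat\beta_a^\top Y_t\pm L^7(1+E_a). \tag{4}$$
At most $L^{15}$ probes are made for epoch $n$ in total.

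> **Algorithm 1: `MSF-Bandit`**
>
> For $n=1,2,4,\dots$:
> 1. If epoch $n$ is active, compute $\Omega_{a,h}$, $\hat\beta_a$ and $E_a$ from its probes.
> 2. If epoch $2n$ is active, schedule its probes in $[n,2n)$.
> 3. For $t=n,\dots,2n-1$, observe $y_t$ and act as follows.
>    - In a probe round, play the scheduled arm.
>    - Otherwise, if the epoch is inactive, play arm 1.
>    - Otherwise, let $U_t(a)$ be the smallest upper endpoint among (4) and the reported intervals (2) for arm $a$. Play $a_t\in\arg\max_aU_t(a)$. Add round $t$ to the memory of each predictor $(a_t,h)$ that abstained.

Evaluating (3) on the whole grid takes $NL^{O(1)}$ operations, and every regression has dimension $L^{O(1)}$. So $T$ rounds take $T(K+k+L_T)^{O(1)}$ arithmetic operations.

## 3 Regret Analysis

We assume the following throughout.

- **A1** $\sup_{j\ge0}\|D^j\|<\infty$.
- **A2** $Q\succ0$ and $\Sigma\succ0$.
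- **A3** $K\ge2$ and the vectors $\mu_a$ are distinct.

Define the *size* of the system and its *tie count* by
$$\Lambda=\max\Big\{d,k,K,\sup_j\|D^j\|,\|Q\|,\|Q^{-1}\|,\|\Gamma_0\|,\max_a\|\mu_a\|,\sigma\Big\},$$
$$G_T=\sum_{t\le T}\gamma_t,\qquad \gamma_t=\max_a\sup_{s\ge1}\frac{\mathbb P(0<\Delta_a(t)\le s)}{s}\le1.$$

**Theorem 1.** *There is an absolute constant $C$ such that, if $B\ge\Lambda$, Algorithm 1 satisfies for all $T$*
$$\mathbb E\mathcal R(T)\le L_T^{C}\big(\sqrt T+T^{2/3}G_T^{1/3}\big).$$
*For any $B\ge0$, the same bound holds up to an additive constant depending only on $\Lambda$.*

The cube root comes from two bounds on the number of mistakes of size $s$. The algorithm makes $\tilde O(T/s^2)$ of them, and the system offers $O(sG_T)$ opportunities for them on average. They therefore cost about $\min\{T/s,\,s^2G_T\}\le T^{2/3}G_T^{1/3}$.

Let $\Pi$ be the spectral projection of $D$ onto its eigenvalues of modulus one, and let $\nu_a=\Pi^\top\mu_a$. The system is **separated** if each vertex of $\operatorname{conv}\{\nu_1,\dots,\nu_K\}$ equals $\nu_a$ for exactly one arm $a$. A strictly stable system has $\Pi=0$ and is never separated.

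In Theorems 2 and 4, constants may depend on the system, $B$ is arbitrary and fixed, and $\tilde O$ hides an absolute power of $\log T$. All lower bounds hold for policies that know the model and the horizon.

**Theorem 2 (characterization).** *Sublinear expected regret is attainable if and only if the system is separated. More precisely:*

*(a) If the system is not separated, every policy has $\mathbb E\mathcal R(T)=\Omega(T)$.*

*(b) If it is separated, then $G_T=O(\sqrt T)$ and Algorithm 1 has $\mathbb E\mathcal R(T)=\tilde O(T^{5/6})$. Every policy has $\mathbb E\mathcal R(T)=\Omega(\sqrt T)$.*

**Theorem 3 (optimality).** *There are absolute constants $c,C>0$ for which the following hold, with systems having $K=2$, $k=1$ and $d=\Lambda=4$.*

*(a) Whenever $C\sqrt T\le G\le T$, some system with $G_T\le G$ forces $\mathbb E\mathcal R(T)\ge cT^{2/3}G^{1/3}$ for every policy.*

*(b) For every $T\ge C$, some separated system with $G_T\le2\sqrt T$ forces $\mathbb E\mathcal R(T)\ge cT^{5/6}$.*

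*(c) One fixed separated system forces $\mathbb E\mathcal R(T)\ge cT^{5/6}/\log^2T$ for infinitely many $T$.*

The hard systems hide a slow cycle. An arm stays bad for about $T^{1/3}$ rounds, during which its value becomes uncertain by about $T^{1/6}$. Each time it returns, the learner resumes playing it too early or too late, at a cost of order $T^{1/6}$. This happens about $T^{2/3}$ times.

Two common conditions remove this obstruction. The system is *detectable* if $Ax\ne0$ for every eigenvector $x$ of $D$ whose eigenvalue has modulus one. It is *periodic* if all such eigenvalues are roots of unity.

**Theorem 4.** *If a separated system is detectable or periodic, then Algorithm 1 has $\mathbb E\mathcal R(T)=\tilde O(\sqrt T)$. This is optimal for that system up to logarithmic factors.*

Assumption A1 cannot be weakened to spectral radius at most one. Appendix D gives a separated system with a Jordan block on which every policy has regret $\Omega(T^{3/2})$. For an individual separated system that is neither detectable nor periodic, we place the optimal exponent in $[1/2,5/6]$ but do not determine it in general.

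## 4 The Experiments of Zeng et al. Revisited

The simulations in [1] use a row-stochastic $D$ with positive entries and independent Gaussian vectors $\mu_a$. By the Perron–Frobenius theorem, $1$ is the only eigenvalue of modulus one, and $\Pi=\mathbf 1p^\top$ for the stationary distribution $p$. The points $\nu_a=(\mathbf 1^\top\mu_a)p$ are almost surely distinct.

These systems are therefore separated and periodic, and their optimal regret is $\tilde\Theta(\sqrt T)$. Sublinear regret is possible there because the unit root drives the arms apart. If $D$ is replaced by $0.99D$, every policy has linear regret.

---

# Supplementary Materials

## A Preliminaries

The *environment* $(x_t,v_t,\omega_t)_t$ does not depend on the actions. Write $\Gamma_t=\operatorname{Cov}(x_t)$. Since $\|\Gamma_t\|\le\Lambda^3(t+1)$,
$$\big(\mathbb E\max_a\Delta_a(t)^2\big)^{1/2}\le2\Lambda^4\sqrt{t+1}. \tag{5}$$
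In Lemma A.1 and Appendix B we fix an active epoch with $L\ge\Lambda$. We use freely that $L\ge100$, $n\ge L^{10}$ and $2^{-L}\le n^{-100}$.

The first lemma shows that the noise entering in $g$ rounds excites every direction that matters later.

**Lemma A.1.** *Let $Q_g=\sum_{j<g}D^jQ(D^\top)^j$. Let $\zeta_t=Mx_t+\psi_t$, where $M$ is a fixed real matrix and $\psi_t$ is a fixed linear function of finitely many of $(\epsilon_{t+j},v_{t+j},\omega_{t+j})_{j\ge0}$. Put $\Xi=MQ_gM^\top+\operatorname{Cov}(\psi_t)$. Then $\operatorname{Cov}(\zeta_t)\preceq L^8\Xi$ for $t<4n$. Given the environment up to any time $t'\le t-g$, the vector $\zeta_t$ is Gaussian with covariance $\succeq\Xi$.*

*Proof.* For any vector $b$ and $t<4n$,
$$b^\top\Gamma_tb\le L\sum_{j<4n}\|(D^\top)^jb\|^2\le L^3\lceil4n/g\rceil\sum_{j<g}\|(D^\top)^jb\|^2\le L^8\,b^\top Q_gb.$$
The last step uses $\lceil4n/g\rceil\le L^4$ and $Q\succeq I/L$. The conditional covariance of $x_t$ is $Q_{t-t'}\succeq Q_g$. Finally, $\psi_t$ is independent of $x_t$ and of the environment up to time $t'$. ∎

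**Lemma A.2.** *If $|\zeta|=1$ and $\zeta$ is at distance $\eta>0$ from the spectrum of $D$, then $\|(\zeta I-D)^{-1}\|\le9d\Lambda/\eta$.*

*Proof.* Let $R^2=1+\eta/d$, so that $R-1\ge\eta/(3d)$. With eigenvalues counted by multiplicity, put
$$b(z)=\prod_{\lambda}\frac{R(z-\lambda)}{R^2-\bar\lambda z}.$$
The function $b(z)(zI-D)^{-1}$ is analytic on $|z|\le R$. On $|z|=R$ we have $|b|=1$, and the Neumann series bounds the resolvent by $\Lambda/(R-1)$.

Since $|R^2-\bar\lambda\zeta|\le R^2-1+|\zeta-\lambda|$, we have $|b(\zeta)|\ge(1+1/d)^{-d}\ge1/e$. The maximum principle gives the bound $3ed\Lambda/\eta$. ∎

**Lemma A.3.** *For a fixed system, $(I-\Pi)x_t$ is bounded in mean square. On the range of $\Pi$, the covariance of $\Pi x_t/\sqrt t$ has eigenvalues between two positive constants. Consequently, $\langle b,x_t\rangle$ has bounded variance if $\Pi^\top b=0$, and variance $\Theta(t)$ otherwise.*

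*Proof.* The matrices $D^j(I-\Pi)$ decay geometrically. By A1, the restriction of $D$ to the range of $\Pi$ is diagonalizable with eigenvalues of modulus one, so its positive and negative powers are bounded. On that range, each term $D^j\Pi Q\Pi^\top(D^\top)^j$ therefore lies between fixed positive multiples of the identity. The contribution of $x_0$ is bounded. ∎

## B Proof of Theorem 1

For an arm $a$, a scale $h$ and $1\le t\le2n$, define
$$\kappa_f(t)=\frac1N\sum_{j<N}w_jz_{t+j}(a)e^{-\mathrm ifj},\qquad \varsigma_f=\max_{t\le2n}\big(\mathbb E|\kappa_f(t)|^2\big)^{1/2}.$$
Fourier inversion gives
$$w_jz_{t+j}(a)=\sum_{f\in\mathbb G}\kappa_f(t)e^{\mathrm ifj},\qquad0\le j<N. \tag{6}$$

Consider the variables $z_t(a)$ and $\omega_t$ for $t<4n$, and the real and imaginary parts of all the $\kappa_f(t)$, over all arms and scales. These are fewer than $n^3$ centered Gaussians. Let $\mathcal E_0$ be the event that each has absolute value at most $L$ times its standard deviation. Then $\mathbb P(\mathcal E_0^c)\le n^{-5}$. On $\mathcal E_0$,
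$$|z_t(a)|\le Z,\qquad|\omega_t|\le L^2,\qquad|\kappa_f(t)|\le L\varsigma_f,\qquad\sum_f|\kappa_f(t)|^2\le Z^2, \tag{7}$$
where the last bound follows from Parseval's identity.

### B.1 Spectral Concentration

**Proposition 1.** $\sum_{f\notin\Omega_h^\star}\varsigma_f\le L^9\sqrt h$.

*Proof.* Let $\hat w(\alpha)=\sum_jw_je^{\mathrm i\alpha j}$ and $H(\alpha)=\sum_{j<4n}e^{-\mathrm i\alpha j}\mu_a^\top D^j$. Expand $\kappa_f(t)$ in the independent vectors $x_0,\epsilon_0,\epsilon_1,\dots$, whose covariances are $\preceq LI$. Up to phases, the coefficients form part of the sequence of Fourier coefficients of $\hat w(\alpha-f)H(\alpha)/N$. By Parseval's identity,
$$\varsigma_f^2\le\frac{L}{N^2}\int_{-\pi}^{\pi}|\hat w(\alpha-f)|^2\,\|H(\alpha)\|^2\,\frac{d\alpha}{2\pi}. \tag{8}$$

The distance from $e^{\mathrm i\alpha}$ to the spectrum of $D$ is at least $\delta(\alpha)/\pi$. Summing the geometric series and applying Lemma A.2 gives
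$$\|H(\alpha)\|\le\min\{4nL^2,\ 30L^4/\delta(\alpha)\}.$$
For $5/h\le|\alpha|\le\pi$, the taper satisfies
$$|\hat w(\alpha)|=2h\left|\frac{\sin(h\alpha)}{2h\sin(\alpha/2)}\right|^L\le2h(\pi/10)^L\le Ne^{-L}.$$
Also $\int|\hat w|^2\,d\alpha/(2\pi)=\sum_jw_j^2\le N$.

Let $f\notin\Omega_h^\star$, and split (8) at circular distance $5/h$ from $f$. On the near part, $\delta(\alpha)\ge\delta(f)/2$. Hence
$$\varsigma_f\le\frac{60L^{9/2}}{\sqrt N\,\delta(f)}+4nL^{5/2}e^{-L}.$$
Such frequencies are spaced by at least $2\pi/N$, and lie at distance at least $10/h\ge2\pi/N$ from each eigenvalue argument. Therefore
$$\sum_{f\notin\Omega_h^\star}\frac1{\delta(f)}\le\frac{dN}{\pi}(1+\ln N)\le L^2N.$$
Since $N\le4Lh$, the required sum is at most $120L^7\sqrt h+1\le L^9\sqrt h$. ∎

### B.2 Frequency Estimation

Call $f$ *heavy* if $\varsigma_f>L^{16}\sqrt h$.

**Proposition 2.** *On $\mathcal E_0$, outside an event of probability at most $n^{-5}$, every list $\Omega_{a,h}$ contains all its heavy frequencies and is contained in $\Omega_h^\star$.*

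*Proof.* Fix $a,h,f$ and a segment whose window starts at $t$. Substituting (6) into (3) shows that, on $\mathcal E_0$,
$$\Big|\hat\kappa_f-\sum_{f'\in\mathbb G}\kappa_{f'}(t)\cos^{2P}\!\big(u(f'-f)/2\big)\Big|\le L^2.$$

Say that a *collision* occurs if $u(f'-f)$ is within $2\pi L^{-4}$ of $2\pi\mathbb Z$ for some $f'\in\Omega_h^\star\setminus\{f\}$. Since $N$ is prime, each $u(f'-f)$ is uniform on $\mathbb G$ modulo $2\pi$. A collision thus has probability at most $13L^2(2L^{-4}+1/N)\le1/8$.

Without a collision, each such $f'$ has weight at most $e^{-L}$, because $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. Then (7) and Proposition 1 give
$$|\hat\kappa_f-\kappa_f(t)|\le L^{10}\sqrt h+13L^2Ze^{-L}+L^2\le2L^{10}\sqrt h. \tag{9}$$

Suppose $f$ is heavy. At some time, the real or imaginary part of $\kappa_f$ has variance above $L^{32}h/2$. By Lemma A.1, the same part of $\kappa_f(t)$ has variance at least $L^{24}h/2$ given the environment up to the start of the segment. The Gaussian density bound shows that $|\kappa_f(t)|\le2L^{11}\sqrt h$ has conditional probability at most $3/L\le1/8$.

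Call the segment *good* if there is no collision and, when $f$ is heavy, $|\kappa_f(t)|>2L^{11}\sqrt h$. Given the earlier segments, it is good with probability at least $3/4$. By Azuma's inequality, more than half of the segments are good except with probability $e^{-L^3/8}$.

On $\mathcal E_0$, inequality (9) shows that a good segment votes for $f$ if $f$ is heavy. It votes against $f$ if $f\notin\Omega_h^\star$, since then $|\hat\kappa_f|\le3L^{10}\sqrt h$. A union bound over at most $L^2n$ triples $(a,h,f)$ finishes the proof. In particular, no list is discarded for being too long. ∎

### B.3 Prediction Deviation

**Proposition 3.** *Each predictor stores at most $L^4$ rounds per block. On $\mathcal E_0$ and the conclusion of Proposition 2, every reported interval (2) contains $z_t(a)$.*

*Proof.* We have $\|\phi_t\|^2\le52L^4$, and each stored round at least doubles $\det V$. Hence
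$$2^{|\mathcal M|}\le\det(Z^2V)\le(1+52L^4nZ^2)^{13L^2}\le2^{13L^3},$$
which proves the first claim.

For a block starting at $t_0$, let $\kappa=(\kappa_f(t_0-j_0))_{f\in\Omega_{a,h}}$. The omitted coefficients have total modulus at most
$$L^{10}\sqrt h+13L^2\cdot L^{17}\sqrt h\le14L^{19}\sqrt h.$$
By (6) and $w_j\ge1/(2L)$, both $z_t(a)$ and $z_t(a)+\omega_t$ are within $\varepsilon=L^{21}\sqrt h$ of $\phi_t\kappa$ throughout the block.

Let $\Phi$ have the stored features as rows, and let $e$ be the vector of stored residuals $r_\tau-\phi_\tau\kappa$. The ridge estimate differs from $\kappa$ by $V^{-1}(\Phi^*e-Z^{-2}\kappa)$. This vector has $V$-norm at most
$$\|e\|+\|\kappa\|/Z\le L^2\varepsilon+1.$$
If the predictor does not abstain, Cauchy–Schwarz bounds its error by $L^2\varepsilon+1+\varepsilon\le L^{24}\sqrt h$. This argument is pathwise, so it allows the stored rounds to be chosen adaptively. ∎

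**Proposition 4.** *On $\mathcal E_0$, outside an event of probability at most $n^{-5}$, the interval (4) contains $z_t(a)$ for every arm and every round of the epoch.*

*Proof.* Fix $a$, let $\zeta_t=(z_t(a)+\omega_t,Y_t)$, and let $t_1,\dots,t_{L^3}$ be its regression probes. Lemma A.1 applies with starting time $t-L+1$. It shows that $\zeta_t$ lies in the range of the corresponding $\Xi$.

Choose coordinates on that range in which $\Xi=I$. The dimension is at most $L^2+1$, and each coordinate has standard deviation at most $L^4$. Except with probability $n^{-7}$, we therefore have $\|\zeta_t\|\le2L^6$ for all $t\in[n/2,2n)$.

For a unit vector $b$, the variable $b^\top\zeta_{t_i}$ has variance at least one given the environment up to the start of its segment. Hence
$$\mathbb P\big(\max_i|b^\top\zeta_{t_i}|\le1/2\big)\le0.4^{L^3}.$$
The unit sphere has a $1/(8L^6)$-net of size at most $L^{7(L^2+1)}$. Outside a further event of probability $e^{-L^3/2}$, it follows that $\max_i|b^\top\zeta_{t_i}|\ge1/4$ for every unit $b$. Thus
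$$|b^\top\zeta_t|\le8L^6\max_i|b^\top\zeta_{t_i}|\qquad\text{for all }b\text{ and all }t\in[n,2n).$$

This statement does not depend on the coordinates. Taking $b=(1,-\hat\beta_a)$ in the original ones gives $|z_t(a)-\hat\beta_a^\top Y_t|\le8L^6E_a+L^2$. A union bound over arms completes the proof. ∎

### B.4 Instantaneous Regret Bound

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the conclusions of Propositions 2 and 4. Then $\mathbb P(\mathcal E^c)\le n^{-4}$.

**Proposition 5.** *On $\mathcal E$, each block of each scale $h$ contains at most $L^5$ non-probe rounds with regret above $2L^{24}\sqrt h$. Every non-probe round has regret at most $2L^7(1+\max_aE_a)$.*

*Proof.* All reported intervals are valid, so $\max_bz_t(b)\le U_t(a_t)$. The regret is therefore at most the length of any interval reported for $a_t$. This proves the second claim.

If the regret exceeds $2L^{24}\sqrt h$, the predictor $(a_t,h)$ must have abstained and stored the round. By Proposition 3, this happens at most $KL^4\le L^5$ times per block. ∎

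### B.5 Total Regret Bound

For $s=2,4,8,\dots$, let $M(s)$ count the non-probe rounds $t\le T$ of the epoch with regret in $(s/2,s]$. Let $M(1)$ count those with regret in $(0,1]$. On $\mathcal E$, only values $s\le4Z$ occur, and there are at most $L$ of them. By the definition of $\gamma_t$,
$$\mathbb EM(s)\le LsG_T. \tag{10}$$

We claim that, on $\mathcal E$,
$$M(s)\le L^{54}n/s^2. \tag{11}$$
For $s\le L^{26}$ this follows from $M(s)\le n$. For $L^{26}<s\le4Z$, take the largest scale $h$ with $4L^{24}\sqrt h\le s$; the smallest scale qualifies. If $2h$ is also a scale, then $h>s^2/(32L^{48})$. Otherwise $h>n/(2L^6)\ge s^2/(32L^{14})$. In both cases,
$$s^2/L^{49}\le h\le s^2/(16L^{48}). \tag{12}$$
Proposition 5 gives $M(s)\le L^5n/h$, which proves (11).

Combining (10) and (11),
$$s\,\mathbb E[M(s)\mathbf 1_{\mathcal E}]\le\min\{Ls^2G_T,\ L^{54}n/s\}\le L^{37}n^{2/3}G_T^{1/3}.$$
The epoch contains at most $(2L)^{15}$ probe rounds, each costing at most $2Z$ on $\mathcal E$. By (5) and Cauchy–Schwarz, $\mathcal E^c$ contributes $L^{O(1)}$. The epoch thus has expected regret at most $L^{O(1)}(\sqrt n+n^{2/3}G_T^{1/3})$.

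It remains to sum over epochs. Inactive epochs with $L_n\ge\Lambda$ have $n<L_T^{10}$, so by (5) they cost $L_T^{O(1)}$ in total. Epochs with $L_n<\Lambda$ do not occur when $B\ge\Lambda$. Otherwise they have $n\le2^\Lambda$ and cost a constant depending only on $\Lambda$. ∎

## C Proof of Theorem 2

Here $c$ and $C$ denote positive constants that depend on the system.

### C.1 Lower Bounds

Let $m_t=\mathbb E[x_t\mid x_{t-1},y_t]$ and $e_t=x_t-m_t$. Then $e_t\sim N(0,Q')$, where $Q'=(Q^{-1}+A^\top\Sigma^{-1}A)^{-1}\succ0$. It is independent of $m_t$ and the learner's information before acting, taken together. In particular, every filter has $\mathbb E\|x_t-\hat x_t\|\ge\mathbb E\|e_t\|\ge c$, as claimed in Section 1.

Write $F(x)=\max_a\langle x,\mu_a\rangle$. Independence gives $\mathbb Ez_t(a_t)=\mathbb E\langle m_t,\mu_{a_t}\rangle$. So, as in [3], every policy satisfies
$$\mathbb E\Delta_{a_t}(t)\ge\mathbb EF(x_t)-\mathbb EF(m_t). \tag{13}$$

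**Systems that are not separated.** Let $\nu$ be a vertex shared by at least two arms. The set
$$O=\{x\in\operatorname{range}\Pi:\ \langle x,\nu-\nu_b\rangle>1\text{ whenever }\nu_b\ne\nu\}$$
is nonempty and relatively open. By Lemma A.3, $\mathbb P(\Pi x_t/\sqrt t\in O)\ge2c$. The vector $m_t-\Pi x_t$ is bounded in mean square. Hence, with probability at least $c$, both $\Pi x_t/\sqrt t\in O$ and $\|m_t-\Pi x_t\|\le C$.

On this event and for large $t$, an arm $a$ that is best for $m_t$ has $\nu_a=\nu$. Another arm $b$ with $\nu_b=\nu$ then satisfies $\langle m_t,\mu_a-\mu_b\rangle\le C$. Whenever $m_t$ admits such a pair,
$$\mathbb E[F(x_t)\mid m_t]-F(m_t)\ge\mathbb E\big(\langle e_t,\mu_b-\mu_a\rangle-C\big)^+\ge c.$$
The left side is always nonnegative by Jensen's inequality. So (13) is at least a positive constant for all large $t$, which proves (a).

**Separated systems.** Since $\Gamma_t\preceq CtI$, we have $\operatorname{Cov}(m_t)=\Gamma_t-Q'\preceq(1-c/t)\Gamma_t$. The function $F$ is convex and positively homogeneous, so $\mathbb EF(m_t)\le\sqrt{1-c/t}\;\mathbb EF(x_t)$.

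Separation and A3 give two arms with $\nu_a\ne\nu_b$. By Lemma A.3, $\mathbb EF(x_t)\ge\frac12\mathbb E|z_t(a)-z_t(b)|\ge c\sqrt t$. Thus (13) is at least $c/\sqrt t$, and $\mathbb E\mathcal R(T)\ge c\sqrt T$.

### C.2 Ties in Separated Systems

We show that $\gamma_t\le C/\sqrt t$, which together with Theorem 1 completes (b). Suppose $0<\Delta_a(t)\le s$, and let $b\ne a$ be an optimal arm.

If $\nu_b\ne\nu_a$, then $|z_t(b)-z_t(a)|\le s$. By Lemma A.3, this has probability at most $Cs/\sqrt t$.

If $\nu_b=\nu_a$, separation implies that $\nu_b$ is not a vertex. Write it as a convex combination $\sum_l\lambda_l\nu_l$ of vertices, with positive weights. Fix one index $l_0$ in this combination, and put
$$X=\lambda_{l_0}\big(z_t(b)-z_t(l_0)\big),\qquad Y=\sum_l\lambda_l\big(z_t(b)-z_t(l)\big).$$
Optimality of $b$ gives $0\le X\le Y$. By Lemma A.3, $\operatorname{Var}X\ge ct$ and $\operatorname{Var}Y\le C$.

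Write $Y=\beta X+Y'$ with $Y'$ independent of $X$. For large $t$ we have $|\beta|\le1/2$, so $0\le X\le Y$ implies $0\le X\le2Y'$. This has probability at most $C\,\mathbb E|Y'|/\sqrt t\le C/\sqrt t$.

Summing over $b$ and using $s\ge1$ proves the claim. ∎

## D Proof of Theorem 3

Here all constants are absolute. Let $R_\theta$ be the planar rotation by $\theta$, let $0<\rho\le1$, and take
$$D=\operatorname{diag}(0,\rho,\rho R_\theta),\qquad A=(1,0,0,0),\qquad\mu_1=(0,1,1,0)^\top,\qquad\mu_2=0,$$
with $Q=I$, $\Gamma_0=0$ and $\Sigma=\sigma=1$. This system has $\Lambda=4$, and it is separated when $\rho=1$.

The last three coordinates of $x_t$ are independent $N(0,S_t^2)$ variables, where $S_t^2=\sum_{j<t}\rho^{2j}$. In particular, $\gamma_t\le1/S_t$. Write $z_t=z_t(1)$.

### D.1 The Cost of a Return

**Lemma D.1.** *Fix $t$, condition on the environment up to time $t$, and let $m_j=\mathbb E[z_{t+j}\mid x_t]$. Suppose $J\ge1$ and $s>0$ are determined by $x_t$ and satisfy*
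$$m_j\le-s\ \ (1\le j\le J),\qquad m_J\ge-17s,\qquad\operatorname{Var}(z_{t+J}\mid x_t)\ge s^2/100.$$
*Then every policy has conditional expected regret at least $cs$ in rounds $t+1,\dots,t+J$.*

*Proof.* Let $t+\tau$ be the first round after $t$ in which arm 1 is played, with $\tau=\infty$ if there is none. Condition further on the policy's randomness, on all observations, and on all reward noises. This fixes $\tau$, because arm 2 returns pure noise. It does not change the law of $(z_{t+j})_{j\ge1}$.

If $\tau\le J$, round $t+\tau$ has expected regret at least $-m_\tau\ge s$. Otherwise arm 2 is played in round $t+J$, at expected regret $\mathbb Ez_{t+J}^+\ge cs$. ∎

### D.2 Frequent Returns

**Proposition 6.** *Let $p$ and $q\ge1$ be coprime integers, and let $h\ge C_0q^2$ be an integer, where $C_0$ is a large absolute constant. Suppose*
$$\theta=\frac{2\pi p}{q}+\frac\alpha h,\qquad\frac1q\le\alpha\le\frac2q,\qquad\rho^2\ge1-h^{-3},\qquad T\ge h^3,$$
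*and $\frac12h^{3/2}\le S_t\le2h^{3/2}$ for $T/2\le t\le T$. Then every policy has $\mathbb E\mathcal R(T)\ge cT/(q^2\sqrt h)$.*

*Proof.* Fix $t\in[T/2,T-h]$, and write the last three coordinates of $x_t$ as $(W,R\cos\psi,R\sin\psi)$. Then
$$m_j=\rho^j\big(W+R\cos(\psi+j\theta)\big).$$
Consider the event
$$S_t\le R\le2S_t,\qquad\psi\in[-\alpha,-0.9\alpha]+\tfrac{2\pi}q\mathbb Z,\qquad\cos(0.3\alpha)\le-W/R\le\cos(0.2\alpha).$$
The variables $W,R,\psi$ are independent. The first two conditions each have probability at least $c$. Given such an $R$, the third has probability at least $c\alpha^2$. The event thus has probability at least $c/q^2$. We verify the hypotheses of Lemma D.1 on it.

For $j\le h/2$, the phase $\psi+j\theta$ is at distance at least $0.4\alpha$ from $2\pi\mathbb Z$. Since $\rho^h\ge1/2$,
$$m_j\le-\tfrac12R\big(\cos(0.3\alpha)-\cos(0.4\alpha)\big)\le-ch^{3/2}/q^2\le-\sqrt h.$$
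Because $p$ and $q$ are coprime and $q\le h/10$, some $j\in(h-q,h]$ has phase within $0.1\alpha$ of $2\pi\mathbb Z$. For this $j$ we have $m_j>0$.

The first $j'\ge1$ with $m_{j'}>-\sqrt h$ therefore lies in $(h/2,h]$. Put $J=j'-q\ge0.4h$. In $q$ steps the phase moves by $q\alpha/h\le2/h$ modulo $2\pi$, and $1-\rho^q\le1/h$. Hence
$$|m_{j'}-m_J|\le4R/h\le16\sqrt h.$$
It follows that $m_J\ge-17\sqrt h$, while $m_j\le-\sqrt h$ for $1\le j\le J$. Also $\operatorname{Var}(z_{t+J}\mid x_t)=2S_J^2\ge h/5$.

Lemma D.1 with $s=\sqrt h$ shows that rounds $t+1,\dots,t+h$ have expected regret at least $c\sqrt h/q^2$. Summing over at least $T/(4h)$ disjoint such intervals proves the claim. ∎

### D.3 Choice of Parameters

**(a)** Take $q=1$, $p=0$, $\theta=1/h$ and $\rho^2=1-h^{-3}$. Choose $h=\lceil(C_1T/G)^{2/3}\rceil$, where $C_1=\max\{5,C_0^{3/2}\}$. If $C$ is large enough, then $C_0\le h\le T^{1/3}$.

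We have $\frac12\min\{t,h^3\}\le S_t^2\le h^3$, so $G_T\le5Th^{-3/2}\le G$. Proposition 6 gives regret at least $cT/\sqrt h\ge cT^{2/3}G^{1/3}$.

**(b)** Take $\rho=1$, $q=1$, $p=0$, $h=\lfloor T^{1/3}\rfloor$ and $\theta=1/h$. Then $S_t=\sqrt t$ and $G_T\le2\sqrt T$. Proposition 6 gives regret at least $cT^{5/6}$.

**(c)** Take $\rho=1$ and $\theta=2\pi\sum_{i\ge1}1/q_i$, where $q_1=2$ and $q_{i+1}=2^{q_i}$. For each $i$, we can write $\theta=2\pi p_i/q_i+\eta_i$ with $p_i$ odd and $0<\eta_i\le4\pi2^{-q_i}$.

Put $h=\lceil1/(q_i\eta_i)\rceil$, $\alpha=h\eta_i$ and $T=h^3$. For large $i$, the hypotheses of Proposition 6 hold and $q_i\le C\log T$. The regret is at least $cT^{5/6}/\log^2T$. ∎

**Remark (Jordan blocks).** Replace the last three coordinates by two coordinates with transition matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and let $z_t$ be the first of the two. The system is still separated. At $t=\lfloor T/2\rfloor$, these coordinates divided by $(T^{3/2},T^{1/2})$ converge in law to a nondegenerate Gaussian. They therefore lie in $[-2,-1]\times[-1,0]$ with probability at least $c$ for large $T$. On that event Lemma D.1 applies with $J=T-t$ and $s=T^{3/2}$, so every policy has regret $\Omega(T^{3/2})$.

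## E Proof of Theorem 4

The lower bound is part of Theorem 2(b). For the upper bound, constants may depend on the system and we may ignore finitely many epochs.

By Appendix C.2, $\gamma_t\le C/\sqrt t$. Inequality (10) then shows that the values $s\le L^{26}$ contribute $\tilde O(\sqrt T)$. As in Appendix B.5, so do the probes and any events of probability $O(n^{-4})$. It remains to treat $L^{26}<s\le4Z$.

**Detectable systems.** The map $x\mapsto(AD^jx)_{j<d}$ is injective on the range of $\Pi$. Indeed, its kernel there is $D$-invariant, so a nonzero kernel would yield an eigenvector that violates detectability. Hence, for each arm, there are vectors $\beta_j$ with
$$\mu_a^\top D^{d-1}\Pi=\sum_{j<d}\beta_j^\top AD^j\Pi.$$
The residual $z_t(a)+\omega_t-\sum_{j<d}\beta_j^\top y_{t-d+1+j}$ is a fixed linear function of $(I-\Pi)x_{t-d+1}$ and finitely many noise variables. It has bounded variance by Lemma A.3.

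Least squares fits at least as well as these coefficients. So, except with probability $n^{-4}$, we have $E_a\le CL^{5/2}\le L^3$ for all arms. By Proposition 5, every non-probe round then has regret at most $L^{11}$, and no $s>L^{26}$ contributes.

**Periodic systems.** Choose $q\ge1$ with $D^q\Pi=\Pi$. If $t'<t$ and $t'\equiv t\pmod q$, then $x_t-x_{t'}$ equals $(D^{t-t'}-I)(I-\Pi)x_{t'}$ plus the contributions of $t-t'$ noise vectors. So $z_t(a)-z_{t'}(a)$ has variance at most $C(t-t')$. Let $\mathcal E'$ be the event that
$$|z_t(a)-z_{t'}(a)|\le L^2\sqrt{t-t'}$$
for all arms and all such pairs in the epoch. Then $\mathbb P(\mathcal E'^c)\le n^{-4}$.

Given $s$, take the scale $h$ from (12), and work on $\mathcal E\cap\mathcal E'$. Suppose a block contains a round $t$ counted by $M(s)$. Then two different arms have gap at most $s$ at time $t$.

Let $t'$ be the first round of the block congruent to $t$ modulo $q$. At time $t'$, both arms have gap at most $s+2L^2\sqrt h\le2s$. Almost surely, one of these gaps is positive. There are at most $q$ choices of $t'$ and $K$ choices of arm. A given block therefore contains a counted round, with $\mathcal E\cap\mathcal E'$ holding, with probability at most $Cs/\sqrt n$.

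By Proposition 5, such a block contains at most $L^5$ counted rounds. Using (12),
$$s\,\mathbb E[M(s)\mathbf 1_{\mathcal E\cap\mathcal E'}]\le s\cdot L^5\cdot\frac nh\cdot\frac{Cs}{\sqrt n}\le CL^{54}\sqrt n.$$
Summing over $s$ and over epochs gives $\mathbb E\mathcal R(T)=\tilde O(\sqrt T)$. ∎
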